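# The Price of Managerial Discretion in Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager hires a coworker and then competes with him for a share of their joint output. Xiao and Zaman (2026) show that a head start can induce her to hire the strongest candidate. We ask how much her discretion still costs when the firm also chooses the noise in performance evaluation. Suppose effort costs are proportional to $e^k$, $k\ge2$, and the pool includes sufficiently weak candidates. We find the most profitable tournament over all continuous noise distributions, head starts, and prize shares that admit a pure-strategy equilibrium after every hire. It is winner-take-all, uses an explicit bounded noise, and leaves the new hire no rent. With quadratic costs, it earns between $1/2$ and $(3+\sqrt5)/8\approx0.65$ of the best pure-strategy profit under centralized hiring, and both constants are sharp. Allowing mixed strategies can shrink this loss, but for each manager it stays positive once the weakest candidate is weak enough.

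> *"If each of us hires people who are smaller than we are, we shall become a company of dwarfs."*
>
> —David Ogilvy, *Ogilvy on Advertising*

## 1 Introduction

A firm that lets an incumbent choose her own rival should expect her to choose a weak one (Carmichael 1988; Friebel and Raith 2004). Xiao and Zaman (2026) propose a remedy. In their Lazear–Rosen tournament the prize is a share of team output, and a suitable head start for the manager leads her to hire the best candidate. Judged by who gets hired, the problem is solved.

The firm may nevertheless have paid a great deal. Competition that makes the new hire work hard also makes the manager regret hiring him. How much competition there is depends on the noise in performance evaluation, which firms influence through their appraisal systems. We therefore ask: what is the most that any noise distribution, head start, and prize shares can earn when the manager hires, and how far is this from what they earn when the firm hires?

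We answer both questions exactly under the solution concept of Xiao and Zaman, which requires a pure-strategy equilibrium after every possible hire. We assume isoelastic costs that are at least as convex as the quadratic, and a pool whose weakest candidate is sufficiently weak. The noise may have any continuous distribution.

Three constraints determine the optimum. First, the manager welcomes the new hire's effort only if he captures no more than it adds to the prize. His incentives therefore cannot exceed those of a piece rate with the same payout ratio. Second, any gain over the piece rate must then come from the manager, who works harder only if she is the favorite. Third, she cannot be too strong a favorite, or the new hire stops trying. We show that these constraints bound profit, and we construct a noise distribution that attains the bound. Its density is flat in the middle and falls to zero at the ends of a bounded interval. Normal, logistic, and uniform noise are never optimal.

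With quadratic costs, the answers have closed forms. If the manager has ability $\theta_m$ and the best candidate has ability $\bar\theta$, the maximal profit is
$$\frac{\bar\theta+2\theta_m+\sqrt{\bar\theta^2+4\theta_m^2}}{8}.$$
This is between $34.5\%$ and $50\%$ less than the maximal profit under centralized hiring, although the same candidate is hired in both cases. The restriction to pure strategies matters for these numbers. In Appendix B we allow mixed strategies. Discretion remains costly when the weakest candidate is weak enough, but its cost vanishes as the manager's own ability tends to zero. We do not determine the exact mixed-strategy optimum.

The closest work is Xiao and Zaman (2026), whose model we use. They fix a noise distribution with large variance, and they solve for the full contract under quadratic costs and sufficiently wide uniform noise. Their Remark 3 points to an opportunity cost of delegation for given noise. To our knowledge, neither the optimal noise nor the resulting cost of delegation has been determined before.

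Noise is a familiar design variable when the contestants are given (O'Keeffe, Viscusi, and Zeckhauser 1984; Drugov and Ryvkin 2020; Morgan, Tumlinson, and Várdy 2022). Letina, Liu, and Netzer (2023) optimize over contest success functions, and the idea of tuning precision until the option of exerting no effort binds appears there. Gershkov, Li, and Schweinzer (2009) obtain efficient effort by sharing team output according to a noisy ranking, and Güth et al. (2016) compare output-dependent prizes with piece rates. In none of these papers does one contestant select the other. Our uniqueness argument uses the interchangeability of equilibria in strategically zero-sum games (Moulin and Vial 1978); see Sandomirskiy and Wincelberg (2026) for related uniqueness results with fixed prizes.

## 2 The Model

### 2.1 Setup

A manager ("she") of ability $\theta_m\in\Theta=[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$, selects a new hire ("he") of ability $\theta_n\in\Theta$. They then choose efforts $e_m,e_n\ge0$ simultaneously, knowing both abilities. Effort $e$ costs agent $i$ an amount $e^k/(k\theta_i)$, where $k\ge2$. Write $\rho=1/(k-1)$.

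Before the hire, the principal, who knows $\theta_m$, commits to a *design* $(\alpha,\beta,h,G)$. The winner receives a share $\alpha$ of total output and the loser a share $\beta\in[0,\alpha]$. The payout ratio is $\tau=\alpha+\beta\in(0,1)$. The manager wins with probability $G(e_m-e_n+h)$, where $h\in\mathbb R$ is her head start and $G$ is any continuous distribution function. Expected total output is $e_m+e_n$ whoever wins. This holds, for example, when the noise only shifts credit from one agent to the other. The principal's profit is $(1-\tau)(e_m+e_n)$.

We call a design *regular* if the tournament has a pure-strategy Nash equilibrium for every $\theta_n\in\Theta$. This is the restriction in Proposition 2 of Xiao and Zaman (2026). Outside Appendix B, equilibria are pure and subgame perfect. Our upper bounds hold for every such equilibrium.

It is convenient to measure effort in units of $(\tau\bar\theta)^\rho$. Let $m$ and $n$ be the two efforts in these units, and let
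$$y=m+n,\qquad a=\theta_m/\bar\theta,\qquad b=\theta_n/\bar\theta\in[\underline b,1],\qquad \underline b=\underline\theta/\bar\theta .$$
Let $P(m-n)=[\beta+(\alpha-\beta)G(e_m-e_n+h)]/\tau$ be the manager's expected fraction of the payout. The function $P$ is continuous and nondecreasing, with values in $[0,1]$. Up to a positive factor, payoffs are
$$u_m=P(m-n)\,y-\frac{m^k}{ka},\qquad u_n=\big(1-P(m-n)\big)\,y-\frac{n^k}{kb}.\tag{1}$$
Profit is $(1-\tau)(\tau\bar\theta)^\rho y$. Rescaling the noise and the head start changes $\tau$ without changing $P$. The best payout ratio is therefore $\tau=1/k$, and the remaining problem is to choose $P$ to maximize $y$.

### 2.2 Tournament Stage

At an equilibrium, write
$$p=P(m-n),\qquad \mu=m^{k-1}/a,\qquad \lambda=n^{k-1}/b .$$
The marginal costs $\mu$ and $\lambda$ measure the strength of incentives. Both would equal one if each agent were paid a piece rate $\tau$ on own output. Equilibrium payoffs are nonnegative, since zero effort is available.

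**Lemma 1.** *At any equilibrium, $y>0$, the function $P$ is differentiable at $m-n$, and*
$$\mu=p+yP'(m-n),\qquad \lambda=1-p+yP'(m-n).\tag{2}$$
*In particular, $\mu-\lambda=2p-1$, and*
$$\mu=1+\lambda\Big(1-\frac{2n}{ky}\Big)-\frac{2u_n}{y},\tag{3}$$
$$\lambda=1+\mu\Big(1-\frac{2m}{ky}\Big)-\frac{2u_m}{y}.\tag{4}$$

Proofs are in Appendix A. The lemma needs no smoothness assumption, because a kink that holds one agent in place would attract a deviation by the other. The noise distribution does not appear in (3) and (4), which lets us optimize over it.

**Lemma 2.** *For each $b$ there is at most one equilibrium, and it satisfies*
$$y\le k^\rho(a^\rho+b^\rho).\tag{5}$$
*Under a regular design, the equilibrium $(m(b),n(b))$ is continuous in $b$, and $n(b)$ is nondecreasing.*

### 2.3 Hiring Stage

By (2), the effect of the new hire's effort on the manager's payoff is
$$\frac{\partial u_m}{\partial n}=p-yP'(m-n)=1-\lambda .\tag{6}$$
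When $\lambda>1$, she would like him to work less, and she can arrange this by hiring someone weaker.

**Lemma 3.** *Under a regular design, let $b^*$ be an optimal hire for the manager. Then either $\lambda\le1$ at $b^*$, or output at $b^*$ is no larger than output at $\underline b$.*

Xiao and Zaman obtain $\lambda=1$ as the first-order condition for an interior hire. Lemma 3 shows that the corresponding inequality constrains every regular design. Apart from the stated exception, it gives $\mu=2p-1+\lambda\le2p$. Thus a tournament can motivate the manager more than a piece rate does only by making her the favorite.

## 3 Optimal Noise and Head Start

Let $Y>1$ be the unique solution of
$$(Y-1)^{k-1}=2a\Big(1-\frac1{kY}\Big),\tag{7}$$
and define
$$m^*=Y-1,\qquad p^*=1-\frac1{kY}>\frac12,\qquad g^*=\frac{p^*}{Y},\qquad \ell=\frac{p^*-1/2}{g^*}.$$
We assume that the weakest candidate is weak enough that
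$$k^\rho(a^\rho+\underline b^{\,\rho})<Y.\tag{8}$$
Since $k^\rho\le2$ and $Y>1+a^\rho\ge2a^\rho$, this holds for all small $\underline b$. For $k=2$, it suffices that $\underline\theta\le\bar\theta/4$.

Let $Q(t)=t^k/\big(k(m^*+t)\big)$ for $t\ge0$. Define a noise distribution and a head start by
$$G^*(x)=\begin{cases}\tfrac12+g^*x,&0\le x\le\ell,\\ 1-Q(1+\ell-x),&\ell\le x\le\ell+1,\\ 1,&x\ge\ell+1,\end{cases}\qquad h^*=1+\ell-m^*,\tag{9}$$
with $G^*(-x)=1-G^*(x)$. The proof shows that $G^*$ has a continuous, symmetric, unimodal density and that $h^*>0$.

**Proposition 1.** *Suppose $k\ge2$ and (8) holds.*

*(i) No regular design earns more than*
$$\Pi^D=\Big(1-\frac1k\Big)\Big(\frac{\bar\theta}{k}\Big)^{\rho}\,Y .$$

*(ii) The design with $\alpha=1/k$, $\beta=0$, head start $h^*$, and noise $G^*$, the last two measured in units of $(\bar\theta/k)^\rho$, is regular and earns $\Pi^D$. Under this design, the manager strictly prefers the stronger of any two candidates.*

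The tail of $G^*$ is chosen so that the strongest candidate, facing effort $m^*$, earns exactly zero at every effort up to his equilibrium level. Weaker candidates still compete, because the manager works less against them. Since she always prefers the stronger candidate, the design would induce her to hire the best person from any finite shortlist as well.

The optimal noise need not be unique, but its main features are forced.

**Corollary 1.1.** *Under the assumptions of Proposition 1, every optimal regular design has $\alpha=1/k$ and $\beta=0$. The manager hires $\bar\theta$ and wins with probability $p^*$, and the new hire's payoff is zero. The support of $G$ is bounded above, and $G$ is not affine on any neighborhood of the equilibrium value of $e_m-e_n+h$. In particular, normal, logistic, and uniform noise are not optimal.*

**Running Example (Quadratic Costs).** For $k=2$, we have $Y=a+\frac12+\sqrt{a^2+\frac14}$ and $\ell=a$. In the original units, the density is supported on $|x|\le(\theta_m+\bar\theta)/2$ and is flat on $|x|\le\theta_m/2$. The head start and the profit are
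$$\frac{3\bar\theta-\sqrt{\bar\theta^2+4\theta_m^2}}4\qquad\text{and}\qquad\Pi^D=\frac{\bar\theta+2\theta_m+\sqrt{\bar\theta^2+4\theta_m^2}}8 .$$
Let $\varphi=(1+\sqrt5)/2$. If $\theta_m=\bar\theta$, the manager works $\varphi$ times as hard as her equally able coworker and wins with probability $\varphi/2$. Profit is $\varphi^2\bar\theta/4$.

**Remark 1 (Piece rates).** A piece rate leaves the manager indifferent among candidates. If she hires the best, it yields $y=1+a^\rho<Y$, so the optimal tournament is strictly better. With quadratic costs, the best piece rate earns $(\theta_m+\bar\theta)/4$.

By contrast, the optimal contract in Xiao and Zaman's Proposition 2 earns less than this piece rate. For uniform noise of width $M>(1+\sqrt2)\bar\theta$, their profit simplifies to $\bar\theta(1+\sqrt{1-2v})^{-2}$, where $v=\theta_m/M<a(\sqrt2-1)$. This expression is increasing and convex in $v$. It equals $\bar\theta/4$ at $v=0$ and $\bar\theta/2$ at $v=\sqrt2-1$, so it is below $(1+a)\bar\theta/4$.

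## 4 The Price of Discretion

We now take $k=2$ and compare $\Pi^D$ with *centralized hiring*. Here the principal observes the candidates and selects $\theta_n$ herself, together with a design that has a pure-strategy equilibrium for that hire.

**Proposition 2.** *With quadratic costs, the maximal profit under centralized hiring is $\Pi^C=\bar\theta\,Y^C/4$, where*
$$Y^C=1+a+\frac{1+a^2}{\sqrt{1-a+a^2}} .$$
*It is attained by hiring $\bar\theta$ and running a winner-take-all tournament with $\alpha=1/2$, uniform noise, and a suitable head start.*

Without the hiring constraint, the principal intensifies competition until both agents earn zero. When $\theta_m=\bar\theta$, she obtains the entire first-best surplus.

**Corollary 2.1.** *With quadratic costs and $\underline\theta\le\bar\theta/4$,*
$$\frac12<\frac{\Pi^D}{\Pi^C}\le\frac{\varphi^2}{4}=\frac{3+\sqrt5}{8}.$$
*The upper bound is attained exactly when $\theta_m=\bar\theta$. The ratio tends to $1/2$ as $\theta_m/\bar\theta\to0$.*

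The table reports profits for $\bar\theta=1$.

| $\theta_m$ | Piece rate | $\Pi^D$ | $\Pi^C$ | $1-\Pi^D/\Pi^C$ |
|---|---|---|---|---|
| 0.25 | 0.313 | 0.327 | 0.607 | 46.1% |
| 0.50 | 0.375 | 0.427 | 0.736 | 42.0% |
| 1.00 | 0.500 | 0.655 | 1.000 | 34.5% |

Both regimes hire the same person and pay out the same share of output. The whole loss comes from the effort that the principal forgoes to make the manager willing to hire him.

## 5 Conclusion

Eliminating hiring sabotage does not eliminate the cost of letting a manager choose her rival. Among regular designs, the best response to her discretion gives the new hire piece-rate incentives and makes the manager as strong a favorite as he will tolerate. With quadratic costs and a sufficiently weak bottom candidate, this still sacrifices more than a third of profit. An audit of whom managers hire would not detect the loss.

Appendix B identifies a second remedy, which relies on mixed strategies. If the tournament is demanding enough that weaker candidates give up, the manager may hire a strong one to keep the prize from shrinking. This remedy is nearly costless when her own ability is very low. Its exact value at other abilities remains open.

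## Appendix A: Proofs

### A.1 Proof of Lemma 1

Suppose $m,n>0$. The deviations to $m+\delta$ and to $n-\delta$ are unprofitable, so for $\delta$ near zero,
$$1-\frac{u_n+(n-\delta)^k/(kb)}{y-\delta}\;\le\;P(m-n+\delta)\;\le\;\frac{u_m+(m+\delta)^k/(ka)}{y+\delta}.$$
Both bounds are differentiable and equal $p$ at $\delta=0$. Their derivatives there, $(\lambda-1+p)/y$ and $(\mu-p)/y$, must therefore coincide, and $P$ has the same derivative. This is (2).

Suppose $n=0$. Since $P$ is nondecreasing, effort $\delta>0$ raises the new hire's payoff by at least $(1-p)\delta-\delta^k/(kb)$. Hence $p=1$. Symmetrically, $m=0$ implies $p=0$, so the efforts are not both zero. With $n=0<m$, we have $P=1$ on $[m,\infty)$ and $u_n=0$. The latter gives $(1-P(m-\delta))(m+\delta)\le\delta^k/(kb)$. Thus $P'(m)=0$, and the manager's first-order condition is $\mu=1$. So (2) holds. The case $m=0$ is symmetric.

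Subtracting the equations in (2) gives $\mu-\lambda=2p-1$. Substituting $1-p=(u_n+\lambda n/k)/y$ gives (3), and (4) is symmetric. ∎

### A.2 Proof of Lemma 2

We first record a monotonicity property. We have
$$\lambda\Big(1-\frac{2n}{ky}\Big)=\frac{n^{k-1}}b\Big(1-\frac2k+\frac2k\cdot\frac m{m+n}\Big).$$
Because $n^{k-1}/(m+n)$ is strictly increasing in $n$ when $m>0$, we obtain:

> **(M)** For fixed $b$, $m>0$, and $u_n\ge0$, the right side of (3) is strictly increasing in $n$. Likewise, for fixed $a$, $n>0$, and $u_m\ge0$, the right side of (4) is strictly increasing in $m$.

Let $(m,n)$ and $(m',n')$ be equilibria at $b$ and $b'$. Add the four inequalities stating that, in each equilibrium, neither agent gains by switching to the effort used in the other. The terms involving $P$ cancel, leaving
$$\Big(\frac1{b'}-\frac1b\Big)\big(n^k-n'^k\big)\ge0 .$$
Hence $b>b'$ implies $n\ge n'$.

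If $b=b'$, all four inequalities are equalities, so $(m,n')$ is also an equilibrium. The new hire earns the same at $(m,n)$ and $(m,n')$. If $m>0$, then (3) and (M) give $n=n'$. If $m=0$, then $\lambda=1$ at both profiles by the proof of Lemma 1, and again $n=n'$. Symmetrically, $m=m'$.

Next, $u_m+u_n\ge0$ gives $m^k/a+n^k/b\le ky$. Hölder's inequality gives $y^k\le(m^k/a+n^k/b)(a^\rho+b^\rho)^{k-1}$. Together these imply (5). Finally, equilibria are bounded and unique, and limits of equilibria are equilibria because payoffs are continuous. So they are continuous in $b$. ∎

### A.3 Proof of Lemma 3

Let $V(n)=\max_m u_m(m,n)$, so that hiring $b$ gives the manager $V(n(b))$. Suppose $\lambda(b^*)>1$, and let $b_0$ be the smallest $b$ with $n(b)=n(b^*)$. Then $b_0$ is also an optimal hire, and $\lambda(b_0)\ge\lambda(b^*)>1$.

Suppose $b_0>\underline b$. For $b$ slightly below $b_0$, Lemma 2 shows that $n(b)$ is slightly below $n(b_0)$. By (6),
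$$V(n(b))\ge u_m(m(b_0),n(b))>V(n(b_0)),$$
a contradiction. Hence $b_0=\underline b$. The equilibria at $\underline b$ and $b^*$ have the same $n>0$ and the same $u_m$, and $\lambda(\underline b)\ge\lambda(b^*)$. By (4) and (M), $m(\underline b)\ge m(b^*)$. Output is therefore at least as large at $\underline b$. ∎

### A.4 Proof of Proposition 1

**Upper bound.** For $y>n\ge0$, let
$$F(y,n)=\frac{(y-n)^{k-1}}{1-n/(ky)} .$$
Then
$$\partial_y\log F=\frac{k-1}{y-n}-\frac{n}{y(ky-n)}>0,\qquad \partial_n\log F=-\frac{k-1}{y-n}+\frac1{ky-n}<0 .$$
In particular, $F(\cdot,1)$ increases from $0$ to $\infty$. So (7), which reads $F(Y,1)=2a$, has a unique solution.

Consider an equilibrium of a regular design with $y\ge Y$. By (5) and (8), output at $\underline b$ is below $Y$. Lemma 3 then gives $\lambda\le1$, so $n\le b^\rho\le1$. By (3) and $u_n\ge0$,
$$\mu\le2\Big(1-\frac n{ky}\Big),\qquad\text{that is,}\qquad F(y,n)\le2a .$$
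But $F(y,n)\ge F(y,1)\ge F(Y,1)=2a$. All the inequalities are thus equalities, and
$$y=Y,\quad n=b=1,\quad m=m^*,\quad u_n=0,\quad p=p^*.\tag{A.1}$$
Hence $y\le Y$ always. Since $(1-\tau)\tau^\rho$ is uniquely maximized at $\tau=1/k$, part (i) follows.

**Properties of the construction.** Write $w=m^*+t$. Differentiating $wQ=t^k/k$ gives
$$Q+wQ'=t^{k-1},\qquad 2Q'+wQ''=(k-1)t^{k-2}.\tag{A.2}$$
Also $Q'=t^{k-2}s(1-s/k)$ with $s=t/w<1$, and $s(1-s/k)$ is increasing in $t$. Therefore
$$tQ''\ge(k-2)Q'\ge0 .\tag{A.3}$$
We have $Q(0)=Q'(0)=0$, $Q(1)=1-p^*$, and $Q'(1)=g^*$. So $G^*$ has a continuous, symmetric, unimodal density. Moreover,
$$(m^*)^{k-1}=2ap^*<2,\qquad 2\ell=\frac{Y-2/k}{p^*}>m^* .$$
Thus $m^*<2$ and $h^*>1-m^*/2>0$.

Put $t=m^*-m+n$. The new hire wins with probability $1-G^*(1+\ell-t)$. Define
$$q(t)=\begin{cases}0,&t\le0,\\ Q(t),&0\le t\le1,\\ 1-p^*+g^*(t-1),&t\ge1.\end{cases}$$
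This function is convex, nondecreasing, and continuously differentiable. It equals his winning probability for $t\le1+2\ell$, and hence whenever $n\le1$. For larger $t$ it is an upper bound on that probability.

We find equilibria in the rectangle $B=[m^*/2,m^*]\times[0,1]$.

**Step 1: the manager's best response.** Fix $n\in[0,1]$. Her winning probability $W(m)=1-q(m^*-m+n)$ is positive, nondecreasing, and concave on $[0,\infty)$. Her marginal revenue is $W+(m+n)W'$. Divided by $m$, it equals $W/m+(1+n/m)W'$, which is strictly decreasing. The ratio of marginal revenue to marginal cost is therefore strictly decreasing, and her payoff is strictly quasiconcave.

At $m=m^*$, her marginal revenue is $1-2Q(n)+n^{k-1}$ by (A.2). The derivative of this expression in $n$ is $(m^*+n)Q''(n)\ge0$. At $n=1$ it equals her marginal cost $2p^*$, so it never exceeds $2p^*$.

At $m=m^*/2$, her marginal revenue is at least $W\ge p^*$ if $t\le1$, and it equals $p^*+g^*$ if $t>1$. Her marginal cost is $2^{2-k}p^*\le p^*$. Her unique best response thus lies in $[m^*/2,m^*]$.

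**Step 2: the new hire's best response.** Fix $m=m^*-d$ with $0\le d\le m^*/2<1$, so that $t=n+d$. Let $R(n)=q(t)+yq'(t)$ be his marginal revenue computed with $q$. We claim that $R(n)/n^{k-1}$ is nonincreasing. Since $R$ is continuous and piecewise smooth, it suffices to show that $S=(k-1)R-nR'\ge0$.

For $t<1$, we have $y=w-2d$, so $R=t^{k-1}-2dQ'(t)$. By (A.2) and (A.3),
$$\begin{aligned}S&=d\big[(k-1)t^{k-2}-2(k-1)Q'+2(t-d)Q''\big]\\&=d\big[(m^*+3t-2d)Q''-2(k-2)Q'\big]\ge0 .\end{aligned}$$
At $t=1$, the slope $R'=2q'+yq''$ drops, so $S$ rises. For $t\ge1$,
$$R(n)=1-2g^*(1-n),\tag{A.4}$$
and $S$ has slope $2(k-2)g^*\ge0$. This proves the claim.

By (A.4), $R(1)=1\le1/b$. His payoff computed with $q$ is therefore quasiconcave, and nonincreasing on $[1,\infty)$. It equals his true payoff on $[0,1]$ and bounds it from above elsewhere. Hence any best response within $[0,1]$ is a best response on $[0,\infty)$.

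**Step 3: regularity.** A game with compact convex strategy sets and continuous payoffs that are quasiconcave in own strategy has a pure-strategy equilibrium (Debreu 1952; Glicksberg 1952). So the game restricted to $B$ has one for each $b\le1$. By Steps 1 and 2 it is an equilibrium of the unrestricted game, and by Lemma 2 it is the only one.

At $b=1$, the equilibrium is $(m^*,1)$. Indeed, the manager's first-order condition holds there, and against $m^*$ the new hire earns zero on all of $[0,1]$.

**Step 4: hiring.** On $B$, we have $\partial u_m/\partial n=1-q-yq'$. If $t\le1$, this is at least $p^*-yg^*=g^*(Y-y)$. If $t>1$, it equals $2g^*(1-n)$. Both are positive when $n<1$. Together with Step 1, this shows that $V$ is strictly increasing on $[0,1]$.

It remains to show that $n(b)$ is strictly increasing. If $n(b)=0$, then $p=1$ and $m=a^\rho<m^*$ by the proof of Lemma 1. But then $t>0$ and $p<1$, a contradiction. So $n(b)>0$. If $n(b)=n(b')$, then $m(b)=m(b')$ by Step 1. The identity $\mu-\lambda=2p-1$ gives the same $\lambda$ in both equilibria, so $b=b'$. With Lemma 2, this proves strict monotonicity.

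The manager thus strictly prefers stronger candidates and hires $b=1$. Output is $Y$. ∎

### A.5 Proof of Corollary 1.1

An optimal design has $\tau=1/k$ and satisfies (A.1). Zero effort gives the new hire $(1-P(m^*))m^*$, which cannot exceed $u_n=0$. So $P(m^*)=1$. Since $P\le\alpha/\tau$, this forces $\beta=0$, and $G$ equals one at a finite point.

Suppose $P$ is affine near $m^*-1$. Its slope is $g^*$ by (2). For $b$ slightly below $1$, continuity and (2) give
$$m(b)^{k-1}/a=2p^*+2g^*\big(m(b)-m^*\big).$$
The root $m^*$ of this equation is isolated, because the left side has slope $2(k-1)p^*/m^*>2g^*$ there. Hence $m(b)=m^*$, and $n(b)>0$ by continuity. Type $b$ then earns strictly less than type $1$ would earn from the same effort against $m^*$, which is at most zero. This contradicts the nonnegativity of equilibrium payoffs. ∎

### A.6 Proofs of Proposition 2 and Corollary 2.1

*Proof of Proposition 2.* Let $s=m/y$ and $D=1-s+s^2$. With $k=2$, equations (3) and (4) give
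$$\mu\le1+\lambda s,\qquad \lambda\le1+\mu(1-s).\tag{A.5}$$
Hence $\mu\le(1+s)/D$ and $\lambda\le(2-s)/D$. Since $sy=a\mu$ and $(1-s)y=b\lambda\le\lambda$,
$$y\le\min\{a\psi(s),\psi(1-s)\},\qquad \psi(s)=\frac{1+s}{s(1-s+s^2)},\quad\psi(0)=\infty.\tag{A.6}$$
The function $\psi$ is strictly decreasing. Indeed, $(\log\psi)'=(1-2s)/D-1/(s(1+s))$, and $s(1+s)(1-2s)\le s(1-s)\le1/4<D$.

Now let $\omega=\sqrt{1-a+a^2}$ and take
$$b=1,\qquad \mu=1+a/\omega,\qquad \lambda=1+1/\omega,\qquad m=a\mu,\qquad n=\lambda .$$
Then $y=Y^C$ and $\mu\lambda=y/\omega$. It follows that $\lambda s=a/\omega$ and $\mu(1-s)=1/\omega$, so both inequalities in (A.5) bind. Both terms of the minimum in (A.6) then equal $Y^C$. As one term is decreasing in $s$ and the other increasing, no equilibrium has $y>Y^C$.

To implement these efforts, put $p=m^2/(2ay)=\mu s/2$. The equalities in (A.5) give $1-p=n^2/(2y)$ and $\mu-p=\lambda-(1-p)$. Let $P$ be the line through $(m-n,p)$ with slope $(\mu-p)/y>0$, truncated to $[0,1]$. This corresponds to uniform noise and a head start. Both agents earn zero at $(m,n)$.

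Before truncation, $P(e-n)$ is the tangent at $e=m$ to the nonnegative convex function $e^2/(2a(e+n))$. Hence no effort $e$ gives the manager a positive payoff. Likewise, $1-P(m-e)$ is the truncated tangent at $e=n$ to $e^2/(2(m+e))$, so the new hire cannot gain either. Setting $\tau=1/2$ gives $\Pi^C$. ∎

*Proof of Corollary 2.1.* The ratio is $Y/Y^C$. Using $1+a^2=\omega^2+a$,
$$Y^C=2+2a-(1-\omega)(1-a/\omega).$$
Since $\max\{a,2/3\}\le\omega\le1$,
$$4a+\tfrac53(1-a)\le Y^C\le2+2a .$$
Also $Y>1+a$, and convexity of $Y$ in $a$ gives $Y\le\varphi^2a+(1-a)$. The bounds follow because $3/5<\varphi^2/4$, with equality in the upper bound only at $a=1$. As $a\to0$, we have $Y\to1$ and $Y^C\to2$. ∎

## Appendix B: Mixed Strategies

### B.1 Setup and Results

Let $k=2$. We now allow every design, regular or not, and let the agents use mixed strategies with finite second moments. Expected profit is at most $\bar\theta\,\mathbf E[y]/4$, with equality when $\tau=1/2$.

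**Proposition B.1.** *Suppose costs are quadratic.*

*(i) There is an absolute constant $C$ such that every subgame-perfect equilibrium of every design satisfies*
$$\mathbf E[y]\le1+a+\sqrt{1+a+a^2}+C\sqrt{\underline b}.$$
*For each $a\in(0,1]$, this is strictly less than $Y^C$ when $\underline b$ is small enough.*

*(ii) For every $\varepsilon>0$ and all sufficiently small $a$, some design has a subgame-perfect equilibrium with $\mathbf E[y]\ge2-\varepsilon$.*

At $a=1$, part (i) bounds the profit ratio by $(2+\sqrt3)/4\approx0.93$ in the limit $\underline b\to0$. As $a\to0$, part (ii) shows that the best ratio tends to one, compared with one half among regular designs. The noise used in part (ii) is not symmetric.

### B.2 Proofs

*Proof of (i).* Fix an optimal hire $b$. Let $M$ and $N$ be the random efforts that follow, with means $\bar m$ and $\bar n$ and expected payoffs $u_m$ and $u_n$. Nonnegative payoffs and Jensen's inequality give $\bar m+\bar n\le2(a+b)$, as in (5). This proves the bound if $b<1/2$, so assume $b\ge1/2$.

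Let $N_0$, independent of $M$, be distributed as the new hire's effort after the hire $\underline b$. Put $\nu=(\mathbf E N_0^2)^{1/2}$. Total payoffs in that subgame are nonnegative, so $0\le a/2+\nu-\nu^2/(2\underline b)$. Hence $\nu\le(1+\sqrt2)\sqrt{\underline b}$.

Fix $t>0$ and consider two deviations:

- The manager hires $\underline b$ and exerts $(M-t)_+$.
- The new hire, on the equilibrium path, exerts $N_0+t$.

When $M\ge t$, both deviations produce the effort difference $M-t-N_0$, and in both total output is at least $M-t$. The deviators' revenues then sum to at least $M-t$. When $M<t$, they are nonnegative. Let $f(e)=e-e^2/(2a)$, and note that $f(e_+)\ge f(e)$. Neither deviation is profitable, so
$$u_m+u_n\ge\mathbf Ef(M-t)-\frac{(t+\nu)^2}{2b}.$$
On the other hand, $u_m+u_n\le\mathbf Ef(M)+\bar n-\bar n^2/(2b)$. Since $f(M-t)-f(M)=tM/a-t-t^2/(2a)$,
$$\bar m+\bar n\le a+\frac t2+\frac{a(t+\nu)^2}{2bt}+\frac at\Big[\Big(1+\frac ta\Big)\bar n-\frac{\bar n^2}{2b}\Big].$$
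The bracket is at most $b(1+t/a)^2/2$. Take $t=ab/\kappa$ with $\kappa=\sqrt{a^2+ab+b^2}$. Then
$$\bar m+\bar n\le a+b+\kappa+\frac{a\nu}b+\frac{\kappa\nu^2}{2b^2}\le1+a+\sqrt{1+a+a^2}+2\nu+4\nu^2 .$$
This is the claimed bound. The comparison with $Y^C$ follows from $(1+a+a^2)(1-a+a^2)=(1+a^2)^2-a^2<(1+a^2)^2$. ∎

*Proof of (ii).* Fix $\hat n\in(1,2)$ and $\delta\in(0,\hat n-1)$. Let $\hat m\in(a,3a)$ solve
$$\frac{\hat m}a=1+\frac{\hat m\hat n}{\hat m+\hat n}.$$
A solution exists by the intermediate value theorem, and $\hat m/a\to1$ as $a\to0$. Take $a$ small enough that $\hat m\le2a$, $\hat m<\delta/2$, and $\hat m+\hat n<2$.

Let $\hat Q(t)=t^2/(2(\hat m+t))$ for $t\ge0$, and $\hat Q(t)=0$ otherwise. Let $\Lambda$ be the uniform distribution function on $[-\hat n+\delta/2,-\hat n+\delta]$. Take $\beta=0$ and the continuous distribution function
$$P(z)=\max\{1-\hat Q(\hat m-z),\Lambda(z)\}.$$

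We first check that $(\hat m,\hat n)$ is an equilibrium at $b=1$. Against $\hat m$, effort $e$ gives the new hire at most $\hat Q(e)(\hat m+e)-e^2/2=0$, with equality at $\hat n$. Against $\hat n$, effort $e\le\delta/2$ gives the manager
$$\big(1-\hat Q(\hat m+\hat n-e)\big)(e+\hat n)-\frac{e^2}{2a}.$$
This is concave because $\hat Q''\ge0$ and $2\hat Q'\le1\le1/a$. It is stationary at $\hat m$ by the definition of $\hat m$. Effort $e\ge\delta/2$ gives her at most $e+\hat n-e^2/(2a)$, which is negative when $a$ is small. At $(\hat m,\hat n)$ she receives the total surplus. As $\hat m\le2a$, this is at least $H(\hat n)>0$, where $H(e)=e-e^2/2$.

Against efforts in $[0,4]$, any effort above $4$ earns a negative payoff. A game with compact strategy sets and continuous payoffs has a mixed equilibrium (Glicksberg 1952), so every subgame has one supported on $[0,4]$. The set of pairs consisting of a hire and such an equilibrium is compact in the weak topology. Choose the pair that is best for the manager, and assign any such equilibrium to each other hire. This is a subgame-perfect equilibrium in which she earns at least $H(\hat n)$.

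Whoever is hired, an effort in $(0,\hat n-\delta]$ never wins and is strictly worse than zero effort. Let $\pi$ be the probability that the new hire's effort exceeds $\hat n-\delta$. The manager's payoff is at most the total surplus, and $H$ is decreasing on $[1,\infty)$. Therefore
$$H(\hat n)\le\frac a2+\pi H(\hat n-\delta),\qquad\text{so}\qquad \mathbf E[y]\ge(\hat n-\delta)\,\frac{H(\hat n)-a/2}{H(\hat n-\delta)} .$$
Choosing $\hat n$ close to $2$, then $\delta$ small, and then $a$ small proves the claim. ∎
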